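# AN ELEMENTARY PROOF OF THE CHEN–GUI THEOREM ON ALPHA DIVERGENCE MASS TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gui proved that their alpha divergence model for image matching has a unique optimal matching scheme, under convexity, bijection and absolute continuity conditions and the tacit condition that the optimal value is finite. We give a short, self-contained proof. It applies to nonzero finite measures on $\mathbb R^d$ with possibly unbounded supports. Besides a finite value, it needs only that the source measure is absolutely continuous and that the logarithm $H$ of the kernel is $C^1$ with $D_xH(x,\cdot)$ injective. The main step shifts the optimal dual potentials by indicator functions. This gives a marriage-type inequality, from which the optimal scheme is read off. The same argument yields duality and, when the conditions hold on both sides, the bijectivity of the matching almost everywhere.

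## 1. Introduction

Corresponding objects in two images need not carry the same mass, so the measure preserving constraint of the Monge–Kantorovich problem can force unrelated regions to be matched. Chen and Gui [2] relaxed this constraint by using two measures on the product space. Each has one prescribed marginal, and the pair maximizes an alpha affinity weighted by a kernel $K$. Their main result [2, Theorem 3.8] is that the optimal pair exists and is unique. It assumes that both images are absolutely continuous, that $H=\log K$ is convex in each variable, and that the two partial gradients of $H$ are bijections.

Their proof solves the dual problem by weak compactness and shows that the potentials are convex, hence differentiable almost everywhere. It then adapts the variational argument of Gangbo [5]. A potential is perturbed by a continuous function, and one follows the points at which the perturbed conjugate attains its supremum.

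The model now belongs to the theory of unbalanced transport. Its pairs of measures are the semi-couplings of Chizat, Peyré, Schmitzer and Vialard [3]. For $\alpha=1/2$ and $K\le1$ it is a form of the logarithmic entropy-transport problem of Liero, Mielke and Savaré [8], who establish duality by a minimax argument and construct generalized potentials. The shortest treatment we know is that of Gallouët, Ghezzi and Vialard [4, Section 2], for compact domains. They obtain Lipschitz potentials from the Arzelà–Ascoli theorem and linearize the dual problem, which reduces matters to the theory of balanced transport. Savaré and Sodini [10, Section 5] cover unbounded domains by building potentials from cyclical monotonicity on a cone. They obtain optimal maps for a class of costs that includes the Gaussian kernel, with only one measure absolutely continuous.

Our contribution is a simpler proof. We assume that the measures are finite and nonzero, that the first is absolutely continuous, that $H$ is $C^1$ with $D_xH(x,\cdot)$ injective, and that the optimal value is finite. The last condition is not written in [2], but it cannot be omitted (Remark 1). Apart from weak duality, which we prove as in [2], there are three steps.

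1. The dual problem is a nearest point problem in $L^2$. The parallelogram law gives existence and uniqueness of its solution.
2. If a rectangle $A\times B$ contains no matching pair, we may lower one potential on $B$ and raise the other off $A$. Minimality then gives an inequality between the weighted masses of $A$ and $B$.
3. A point with two partners is a strict local minimum of a tilted potential along a coordinate line. Such points form a null set.

Step 2 is the main simplification. One inequality shows both that almost every point has a partner and that the resulting map preserves the weighted measures. No maximizer has to be followed under perturbation, so unbounded supports cause no trouble. We use no weak compactness, minimax theorem, differentiation theorem for potentials, or result on balanced transport.

The ingredients have classical sources. Step 1 is the usual proof of the projection theorem in Hilbert space. The inequality in Step 2 is the condition of Hall [6] and Strassen [11], although their theorems are not needed. The shift that proves it is the dual update of the Hungarian method [7], and extracting the map from dual minimality is Gangbo's idea [5]. Step 3 is the familiar argument that a function of one variable has countably many corners. Champion and De Pascale [1] showed, by a different argument, that graph properties of this kind do not require differentiable potentials.

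Section 2 sets up the two problems. Section 3 contains the whole proof, leading to Theorem 3.6. Appendix A reconciles two ways of reading the dual constraint.

## 2. Background and problem formulation

Let $X=Y=\mathbb R^d$, $0<\alpha<1$ and $\beta=1-\alpha$. Let $\nu_X,\nu_Y$ be nonzero finite Borel measures on $X,Y$, and let $K=e^H$ with $H:X\times Y\to\mathbb R$ continuous. We write $f_\#\nu$ for the image of a measure $\nu$ under a map $f$, and we use the convention $\infty\cdot0=0$.

### 2.1. The primal problem

A *matching scheme* is a pair $(\nu^X,\nu^Y)$ of nonnegative Borel measures on $X\times Y$ such that $\nu^X$ has first marginal $\nu_X$ and $\nu^Y$ has second marginal $\nu_Y$. Its value is

$$
L(\nu^X,\nu^Y)=\int K\,p^\alpha q^\beta\,d\omega,\qquad p=\frac{d\nu^X}{d\omega},\quad q=\frac{d\nu^Y}{d\omega},
$$

where $\omega$ is any finite measure dominating both. The choice of $\omega$ does not affect $L$. As a function of pairs of finite measures, $L$ is positively homogeneous and is nondecreasing in each measure. The primal problem is to attain the supremum $L^*$ of $L$ over all matching schemes.

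### 2.2. The dual problem

A pair of Borel functions $\phi:X\to(-\infty,\infty]$, $\psi:Y\to(-\infty,\infty]$ is *admissible* if

$$
\phi(x)+\psi(y)\ge H(x,y)\quad\text{for all }(x,y). \tag{1}
$$

We always write

$$
a=e^{\phi/\alpha},\qquad b=e^{\psi/\beta},\qquad d\nu_a=a\,d\nu_X,\qquad d\nu_b=b\,d\nu_Y,
$$

so that (1) reads $K\le a^\alpha b^\beta$. The dual problem is to attain the infimum $M^*$, over admissible pairs, of

$$
M(\phi,\psi)=\alpha\int a\,d\nu_X+\beta\int b\,d\nu_Y .
$$

If $M(\phi,\psi)<\infty$, then $0<a<\infty$ holds $\nu_X$-a.e., so $\nu_a$ and $\nu_X$ have the same null sets. The same is true of $\nu_b$ and $\nu_Y$.

The set of *matching pairs* of $(\phi,\psi)$ is

$$
\Gamma=\{(x,y):\phi(x)+\psi(y)=H(x,y)\}.
$$

When $(x,y)\in\Gamma$ we call $x$ and $y$ *partners*. On $\Gamma$, both $a$ and $b$ are finite and positive.

## 3. Existence, uniqueness and bijection

### 3.1. The dual solution and weak duality

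Let $\mathbb B_n$ be the closed ball of radius $n$ about the origin. Let $M_n$ be the functional $M$ with both integrals restricted to $\mathbb B_n$, and let $M_n^*$ be its infimum over admissible pairs. The numbers $M_n^*$ are nondecreasing and at most $M^*$. They are finite, since $\phi$ and $\psi$ may be taken to be a large constant on $\mathbb B_n$ and $+\infty$ elsewhere. This truncation will let us assume only that the primal value is finite.

**Lemma 3.1** (Dual solution). *We have $M_n^*\to M^*$. If $M^*<\infty$, the dual problem has a minimizer with $\phi,\psi$ lower semicontinuous, and any two minimizers agree $\nu_X$-a.e. and $\nu_Y$-a.e., respectively.*

*Proof.* The midpoint of two admissible pairs $z=(\phi,\psi)$ and $z'=(\phi',\psi')$ is admissible. If both have finite cost, expanding the squares gives

$$
\alpha\int(\sqrt a-\sqrt{a'})^2d\nu_X+\beta\int(\sqrt b-\sqrt{b'})^2d\nu_Y=M(z)+M(z')-2M\Big(\frac{z+z'}2\Big). \tag{2}
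$$

For two minimizers the right side is at most zero, which proves uniqueness.

Let $m=\lim M_n^*\le M^*$. If $m=\infty$ there is nothing more to prove. Otherwise choose admissible $z_n$ with $M_n(z_n)\le M_n^*+1/n$. For $k\ge n$, apply (2) on $\mathbb B_n$ to $z_n$ and $z_k$. Since $M_n(z_k)\le m+1/n$, the right side is at most $m-M_n^*+2/n$, which tends to zero. Thus $\sqrt{a_n}$ and $\sqrt{b_n}$ are Cauchy in $L^2$ on every ball.

Along a subsequence, $a_n$ and $b_n$ therefore converge to finite limits $\bar a$ and $\bar b$ at every point of Borel sets $X_0$ and $Y_0$ of full measure. On $X_0\times Y_0$ we have $K\le\bar a^\alpha\bar b^\beta$, so these limits are positive. Define

$$
\phi(x)=\sup_{y\in Y_0}\{H(x,y)-\beta\log\bar b(y)\},\qquad
\psi(y)=\sup_{x\in X}\{H(x,y)-\phi(x)\}. \tag{3}
$$

Then $\phi\le\alpha\log\bar a$ on $X_0$ and $\psi\le\beta\log\bar b$ on $Y_0$. Each of $\phi,\psi$ is the supremum of a nonempty family of continuous functions, so it is lower semicontinuous and never $-\infty$. The pair is admissible, and Fatou's lemma gives $M(\phi,\psi)\le m$. Hence $m=M^*$ and the pair is a minimizer. $\square$

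**Lemma 3.2** (Weak duality). *Let $(\phi,\psi)$ be admissible with $M(\phi,\psi)<\infty$. Every matching scheme satisfies $L(\nu^X,\nu^Y)\le M(\phi,\psi)$. Equality holds if and only if both measures are concentrated on $\Gamma$ and $a\,\nu^X=b\,\nu^Y$.*

*Proof.* Take $\omega=\nu^X+\nu^Y$, so that $p+q=1$. By (1) and the weighted arithmetic–geometric mean inequality,

$$
Kp^\alpha q^\beta\le(ap)^\alpha(bq)^\beta\le\alpha\,ap+\beta\,bq .
$$

The right side has $\omega$-integral $M(\phi,\psi)$, so it is finite $\omega$-a.e. Where it is finite, the second inequality is an equality exactly when $ap=bq$. In that case $p,q>0$, and the first inequality is an equality exactly when $(x,y)\in\Gamma$. $\square$

### 3.2. The set of matching pairs

In this subsection $M^*<\infty$, and $(\phi,\psi)$ is a lower semicontinuous minimizer. Then $\Gamma=\{\phi+\psi-H\le0\}$ is closed. For an open set $U\subset X\times Y$, the set $\Gamma\cap U$ is $\sigma$-compact, and so

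$$
\operatorname{proj}_X(\Gamma\cap U)\ \text{ is a Borel set.} \tag{4}
$$

**Lemma 3.3** (Rectangle inequality). *If $A\subset X$ and $B\subset Y$ are Borel sets and $A\times B$ does not meet $\Gamma$, then*

$$
\nu_b(B)\le\nu_a(X\setminus A). \tag{5}
$$

*Moreover, $\nu_a(X)=\nu_b(Y)$.*

*Proof.* By inner regularity of the finite measures $\nu_a$ and $\nu_b$, we may assume that $A$ and $B$ are compact. The function $\phi+\psi-H$ is positive and lower semicontinuous on $A\times B$, so it is at least $\varepsilon$ there for all small $\varepsilon>0$. The pair

$$
\big(\phi+\varepsilon\mathbf 1_{X\setminus A},\ \psi-\varepsilon\mathbf 1_B\big)
$$

is then admissible, because the sum of the potentials has decreased only on $A\times B$. By minimality,

$$
\alpha(e^{\varepsilon/\alpha}-1)\,\nu_a(X\setminus A)+\beta(e^{-\varepsilon/\beta}-1)\,\nu_b(B)\ge0 .
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (5).

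The choice $A=\emptyset$, $B=Y$ gives $\nu_b(Y)\le\nu_a(X)$. Exchanging the roles of $X$ and $Y$ gives the opposite inequality. $\square$

So far we have used only the continuity of $H$. The remaining steps need the following conditions.

**Assumption 1.**

- (Injection condition) $H$ is $C^1$, and $y\mapsto D_xH(x,y)$ is injective for every $x\in X$.
- (Absolute continuity condition) $\nu_X$ is absolutely continuous with respect to Lebesgue measure.

The hypotheses of [2, Theorem 3.8] imply Assumption 1, and also its counterpart with $X$ and $Y$ exchanged.

**Lemma 3.4** (At most one partner). *Under the injection condition, the set $N$ of points $x$ with more than one partner is a Borel set of Lebesgue measure zero.*

*Proof.* For $1\le i\le d$ and $r\in\mathbb Q$, let $N_{i,r}$ be the set of points $x$ having partners $y,y'$ with

$$
\partial_{x_i}H(x,y)<r<\partial_{x_i}H(x,y').
$$

By (4), it is the intersection of two Borel sets. By the injection condition, $N$ is the union of the countably many sets $N_{i,r}$.

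Let $x\in N_{i,r}$, and let $e_i$ be the $i$th coordinate vector. For any partner $w$ of $x$, (1) gives

$$
\phi(x+te_i)-\phi(x)\ge H(x+te_i,w)-H(x,w).
$$

Taking $w=y'$ for $t>0$ and $w=y$ for $t<0$, we get $\phi(x+te_i)-\phi(x)>rt$ for all small $t\ne0$. So $x$ is a strict local minimum of $\xi\mapsto\phi(\xi)-r\xi_i$ on the line $x+\mathbb Re_i$.

A function on a line has at most countably many strict local minima, since each is the only minimizer on some interval with rational endpoints. Thus $N_{i,r}$ meets every line parallel to $e_i$ in a countable set, and it is null by Fubini's theorem. $\square$

**Proposition 3.5** (The matching map). *Under Assumption 1, the points with exactly one partner form a Borel set $X_1$ of full $\nu_X$-measure. The map $s:X_1\to Y$ sending each point to its partner is Borel, and $s_\#\nu_a=\nu_b$.*

*Proof.* Lemma 3.3 with $A=X\setminus\operatorname{proj}_X\Gamma$ and $B=Y$ gives

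$$
\nu_a(X)=\nu_b(Y)\le\nu_a(\operatorname{proj}_X\Gamma).
$$

By Lemma 3.4 and absolute continuity, $X_1=(\operatorname{proj}_X\Gamma)\setminus N$ has full measure. For open $V\subset Y$, the set $s^{-1}(V)=X_1\cap\operatorname{proj}_X(\Gamma\cap(X\times V))$ is Borel by (4).

Given a Borel set $B\subset Y$, apply (5) with $A=X_1\setminus s^{-1}(B)$. This gives $\nu_b(B)\le\nu_a(s^{-1}(B))$. Hence $\nu_b\le s_\#\nu_a$. These two measures have the same finite total mass, so they are equal. $\square$

### 3.3. The optimal matching scheme

**Theorem 3.6.** *Let $\nu_X,\nu_Y$ be nonzero finite Borel measures on $\mathbb R^d$, and let Assumption 1 hold. Then $L^*=M^*$. If this value is finite, the following hold.*

1. *The dual problem has a minimizer $(\phi,\psi)$, unique almost everywhere, which can be taken lower semicontinuous.*
2. *For this minimizer, $\nu_X$-almost every $x$ has exactly one partner $s(x)$, and $s_\#\nu_a=\nu_b$.*
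3. *There is exactly one optimal matching scheme, namely*
$$
\nu^X=(\mathrm{id},s)_\#\nu_X,\qquad d\nu^Y=\frac{a(x)}{b(y)}\,d\nu^X. \tag{6}
$$
4. *If Assumption 1 also holds with $X$ and $Y$ exchanged, then $s$ is a bijection between Borel sets of full $\nu_X$- and $\nu_Y$-measure, and $\nu^Y=(s^{-1},\mathrm{id})_\#\nu_Y$.*

*Proof.* Suppose first that $M^*<\infty$. Statements 1 and 2 are Lemma 3.1 and Proposition 3.5.

The measures (6) are concentrated on $\Gamma$ and satisfy $a\,\nu^X=b\,\nu^Y$. They form a matching scheme, because for every Borel set $B\subset Y$,

$$
\nu^Y(X\times B)=\int\frac{\mathbf 1_B(s(x))}{b(s(x))}\,d\nu_a(x)=\int_B\frac{d\nu_b}{b}=\nu_Y(B).
$$

By Lemma 3.2, this scheme is optimal and $L^*=M^*$.

Any optimal scheme $(\tilde\nu^X,\tilde\nu^Y)$ must then give equality in Lemma 3.2. Since $\tilde\nu^X$ has first marginal $\nu_X$, it is concentrated on $\Gamma\cap(X_1\times Y)$, which is the graph of $s$. Therefore $\tilde\nu^X=(\mathrm{id},s)_\#\nu_X$. The relation $a\,\tilde\nu^X=b\,\tilde\nu^Y$ on $\Gamma$ then determines $\tilde\nu^Y$ as in (6). This proves statement 3.

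For statement 4, the same argument with $X$ and $Y$ exchanged gives a partner map $\tilde s:Y_1\to X$ with $\tilde s_\#\nu_b=\nu_a$ and $\nu^Y=(\tilde s,\mathrm{id})_\#\nu_Y$. The sets $s^{-1}(Y_1)$ and $\tilde s^{-1}(X_1)$ have full measure. Each of their points is the only partner of its only partner, so $s$ and $\tilde s$ are mutually inverse between these sets.

It remains to show that $M^*=\infty$ implies $L^*=\infty$. For large $n$, the restrictions of $\nu_X$ and $\nu_Y$ to $\mathbb B_n$ are nonzero and have the finite dual value $M_n^*$. By the case just proved, they have a matching scheme of value $M_n^*$. Adding $\nu_X|_{X\setminus\mathbb B_n}\otimes\delta_0$ to its first measure and $\delta_0\otimes\nu_Y|_{Y\setminus\mathbb B_n}$ to its second gives a scheme for $\nu_X,\nu_Y$, without decreasing $L$. Hence $L^*\ge M_n^*$, and $M_n^*\to\infty$ by Lemma 3.1. $\square$

**Remark 1** (The value must be finite). Suppose that $L^*=\infty$ and that some scheme attains this value. Its average with any other scheme also has infinite value, since $L$ is monotone and homogeneous. So when $L^*=\infty$ there is never exactly one optimal scheme.

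This case can occur under the stated hypotheses of [2]. Take $d=1$, $H(x,y)=xy$, and let both measures have density $e^{-|x|}/2$. The scheme $(\pi,\pi)$ has infinite value whether $\pi$ is the diagonal coupling or the product coupling. Theorem 3.6 therefore covers every case in which the conclusion of [2, Theorem 3.8] can hold for nonzero measures.

**Remark 2** (Convex potentials). If $H$ is convex in each variable, then (3) shows that $\phi$ and $\psi$, and hence $a$ and $b$, are convex functions with values in $(-\infty,\infty]$. A convex function is differentiable almost everywhere in the interior of the set where it is finite [9, Theorem 25.5], and the boundary of that set is null. Since $\phi-H(\cdot,s(x))$ is minimal at $x$, the setting of Theorem 3.6 with finite value then gives the formula $D_xH(x,s(x))=\nabla\phi(x)$ of [2], for $\nu_X$-almost every $x$. The proof of the theorem does not use this remark.

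**Example 1** (Bounded kernels). If $K$ is bounded on the product of the supports, then $M^*<\infty$: take $\phi$ and $\psi$ to be a large constant on the supports and $+\infty$ elsewhere. This includes all compactly supported images. It also includes the Gaussian kernel $K=\exp(-\|x-y\|^2/\sigma^2)$ with arbitrary supports. For that kernel $D_xH=2(y-x)/\sigma^2$ is injective in $y$, so Theorem 3.6 applies directly whenever $\nu_X$ is absolutely continuous.

## Appendix A. The almost everywhere form of the dual constraint

In [2], the constraint (1) is imposed on the product of the supports, or only $\nu_X\otimes\nu_Y$-almost everywhere. Both readings give the same dual problem as ours, up to changes of the potentials on null sets.

To see this, let $M(\phi,\psi)<\infty$, and suppose that (1) holds $\nu_X\otimes\nu_Y$-a.e. Let $S_X\subset X\times\mathbb R$ and $S_Y\subset Y\times\mathbb R$ be the supports of $(\mathrm{id},\phi)_\#\nu_X$ and $(\mathrm{id},\psi)_\#\nu_Y$. The closed set $\{(x,u,y,v):u+v\ge H(x,y)\}$ carries the product of these two measures, so it contains $S_X\times S_Y$. Now put $\phi=+\infty$ on the null set where $(x,\phi(x))\notin S_X$, and modify $\psi$ in the same way. The new pair satisfies (1) everywhere and has the same cost.
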